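# Interactive Learning from Descriptions of Unfinished Activities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many descriptions an agent needs in order to learn to fulfill requests when it receives no rewards and no demonstrations. We assume that returns lie in $[0,1]$ and that a known finite class $\Pi$ contains an optimal policy. We also assume a consistent teacher, who samples a request from its posterior under that policy and stays silent when no request fits.

Suppose there are $A$ actions, the horizon is $H$, and the teacher can describe an unfinished execution every $k$ steps. Then $O\big(A^k(H/k)^2\ln|\Pi|/\varepsilon\big)$ descriptions suffice for expected suboptimality $\varepsilon$, with arbitrary unknown dynamics and an unknown request distribution. For large classes and small $\varepsilon$, this is optimal in the worst case up to a factor of order $\ln(A^kH/k)$.

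With $k=1$, the cost is therefore within a factor $AH^2$ of the bound for demonstrations, whereas rewards, or descriptions of complete executions alone, can be exponentially more expensive. The same upper bound holds with one description of each finished execution if requests are carried out clause by clause, come in all lengths, and have a known distribution.

## 1 Introduction

An agent that fulfills requests must turn an utterance into a sequence of actions. Nguyen et al. (2021) proposed training such agents with the ILIAD protocol, in which the agent acts and a teacher says what it did. The teacher needs neither a reward function nor command of the agent's controls. In their experiments, learning from descriptions was somewhat slower than imitation learning (IL) and much faster than reinforcement learning (RL).

Their theory does not explain this ordering. It covers horizon one and unlimited data per epoch. It also requires a teacher matrix of full column rank and a policy class closed under the algorithm's update. They left open the sample complexity, more general settings, and the use of compositional language.

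Misra et al. (2024) later showed that, in general, the cost of learning from such feedback grows with the number of possible executions, which is exponential in the horizon. The positive results we know of avoid this through a low-rank teacher with known features (Misra et al., 2024) or a hypothesis class of small eluder-type dimension (Xu et al., 2026).

We show that no such structure is needed if the teacher can describe an activity *before it is finished*. Table 1 summarizes the resulting trade-off.

| Feedback | Worst-case number of teacher responses |
|---|---|
| Demonstration | $O(\ln\lvert\Pi\rvert/\varepsilon)$ |
| **Description, available after every step** | $\tilde\Theta(AH^2\ln\lvert\Pi\rvert/\varepsilon)$ |
| **Description, available every $k$ steps** | $\tilde\Theta(A^k(H/k)^2\ln\lvert\Pi\rvert/\varepsilon)$ |
| **Description, available only after step $H$** | $\tilde\Theta(A^H\ln\lvert\Pi\rvert/\varepsilon)$ |
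| Reward | $\Omega(A^H)$, already for $\ln\lvert\Pi\rvert=H\ln A$ |

*Table 1: Cost of expected suboptimality $\varepsilon\le1/32$ under the assumptions of §2. The bold rows are proved here. The notation $\tilde\Theta$ hides a factor $\ln(A^kH/k)$ in the lower bound, which is for class sizes of at least $(A^kH/k)^2$. The first row follows from the Hellinger bound for behavior cloning (Foster et al., 2024) and Lemma 7. The last is the standard combination lock (e.g., Krishnamurthy et al., 2016).*

Two problems must be solved to obtain the upper bound.

- *The exploration problem.* The teacher never sees the agent's request, and may answer every query with a request that almost no user would make. The agent has to reach the executions whose descriptions matter.
- *The grounding problem.* A description depends on the unknown request distribution and on everything the agent did earlier. The agent has to extract what it says about a single decision.

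Our algorithm BEAD (**BE**fore-and-**A**fter **D**escriptions) follows its current policy for a while and asks for a description. It then acts randomly for $k$ steps and asks again. Given the two answers, the probability that they came in the observed order depends only on how the optimal policy treats those $k$ steps. We prove that learning to predict this order is enough to learn to act.

Partial descriptions need not be a new kind of feedback. If requests are sequences of clauses, then the beginning of one task is the whole of a shorter task. The agent can simply stop early and obtain an ordinary description. When the request distribution is known, this gives a guarantee in the original ILIAD protocol that is quadratic in the number of clauses (§4.2).

## 2 ILIAD with Partial Executions

**Environment.** The state space $\mathcal S$ and the set $\mathcal D$ of requests are countable. There are $A\ge2$ actions. The transition function $T$ may depend on the entire history, so partial observability is allowed. It does not depend on the request or the reward.

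A task $(R,s_1,d^\star)$ is drawn from a fixed distribution, and $\rho$ denotes the law of $(s_1,d^\star)$. The hidden function $R$ assigns a return in $[0,1]$ to each execution of $H$ steps. A policy maps a history and a request to a distribution over actions. Its value $V$ is its expected return.

**Segments and Prefixes.** Let $H=mk$ and $B=A^k$. We cut an execution into $m$ *segments*, each made of $k$ actions and the $k$ states that follow them. A *prefix of level $j$* is a start state followed by $j$ segments, so level $m$ consists of the complete executions. We only consider prefixes whose start state and transitions have positive probability.

For a segment $y$ that follows a prefix $x$, let $T(y\mid x)$ be the product of its transition probabilities. Let $\pi(y\mid x,d)\in[0,1]$ be the product of its action probabilities under $\pi$. Then

$$\sum_y T(y\mid x)\,\pi(y\mid x,d)=1,$$

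and uniformly random actions produce $y$ with probability $T(y\mid x)/B$. The corresponding products over a whole prefix are written $T(x)$ and $\pi(x\mid d)$.

**Protocol.** In each episode the agent observes $(s_1,d^\star)$ and acts. At any segment boundary it may show its current prefix to the teacher and receive a description. It receives no other feedback, and we count every description. For $k=H$ this is ILIAD, except that the agent may also ask about the bare start state, which merely returns a request drawn from $\rho(\cdot\mid s_1)$.

**Consistency of the Teacher.** We use the notion of consistency of Nguyen et al. (2021), applied to prefixes.

**Assumption 1 (Realizability).** The agent knows a finite class $\Pi$ that contains a policy $\pi^\star$ maximizing $V$ over all policies.

**Assumption 2 (Consistency).** Given a prefix $x$ with start state $s_1$, the teacher returns a fresh sample from

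$$b_x(d)=\frac{\rho(d\mid s_1)\,\pi^\star(x\mid d)}{\sum_{d'}\rho(d'\mid s_1)\,\pi^\star(x\mid d')}.$$

If the denominator is zero, the teacher returns the empty string $\emptyset\notin\mathcal D$. In that case we set $b_x(\emptyset)=1$ and $b_x(d)=0$ for all $d\in\mathcal D$.

In words, the teacher guesses what a competent agent behaving in this way would have been asked to do. The policy $\pi^\star$ may be stochastic. Sums over $d$ range over $\mathcal D$ unless stated otherwise.

## 3 BEAD: Learning from Before-and-After Descriptions

Bayes' rule relates the teacher's beliefs before and after a segment:

$$b_x(d)\,\pi^\star(y\mid x,d)=\mu(y\mid x)\,b_{xy}(d),\qquad \mu(y\mid x)=\sum_d b_x(d)\,\pi^\star(y\mid x,d).\tag{1}$$

The unknown $\mu$ is the marginal over behavior that the ADEL algorithm of Nguyen et al. (2021) estimates. We cancel it instead.

Draw $d\sim b_x$ and $d'\sim b_{xy}$. By Eq 1, the ordered pair has probability $b_x(d)b_x(d')\pi^\star(y\mid x,d')/\mu(y\mid x)$. Only one factor changes when $d$ and $d'$ are exchanged. Conditioning on the unordered pair therefore removes $\rho$, $\mu$, and the likelihood of all earlier actions.

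This suggests the following score for a policy $\pi$, where $g=\pi(y\mid x,\cdot)$ and $0/0=1/2$:

$$q_\pi(x,y,d,d')=\begin{cases}\dfrac{g(d')}{g(d)+g(d')}&\text{if } d\ne\emptyset,\ d'\ne\emptyset,\\[2mm] 1-g(d)&\text{if } d\ne\emptyset,\ d'=\emptyset,\\ 1&\text{if } d=\emptyset.\end{cases}\tag{2}$$

For a distribution $p$ over $\Pi$, let $\sigma_p$ be the policy that draws a fresh $\pi\sim p$ at the start of *each segment* and follows it during that segment. Thus $\sigma_p(y\mid x,d)=\sum_\pi p(\pi)\pi(y\mid x,d)$.

> **Algorithm 1: BEAD**
>
> 1. Let $p_1$ be uniform over $\Pi$.
> 2. For $n=1,\dots,N$:
>    - Observe $(s_1,d^\star)$ and draw $j$ uniformly from $\{0,\dots,m-1\}$.
>    - Run $\sigma_{p_n}$ on $d^\star$ for $j$ segments, producing $x$. Obtain a description $d$ of $x$.
>    - Take $k$ uniformly random actions, producing $y$. Obtain a description $d'$ of $xy$.
>    - Set $p_{n+1}(\pi)\propto p_n(\pi)\sqrt{q_\pi(x,y,d,d')}$.
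> 3. Return the policy $\bar\sigma$ that draws $n$ uniformly from $\{1,\dots,N\}$ and runs $\sigma_{p_n}$.

**Theoretical Analysis.** Let $Q(e,d)$ be the joint law of the execution and the request under a policy $\sigma$. We define the *grounding gap* $\Gamma(\sigma)\ge0$ by

$$\Gamma(\sigma)^2=1-\sum_e\Big(\sum_d\sqrt{Q(e,d)\,b_e(d)}\Big)^2.\tag{3}$$

The gap is small when the teacher's description of the agent's execution is distributed like the request that the agent actually received. Indeed, the standard inequality $\mathrm{TV}(P,P')^2\le1-(\sum\sqrt{PP'})^2$ and Jensen's inequality show that these two (execution, text) pairs are within total variation distance $\Gamma(\sigma)$.

**Theorem 1 (Main Result).** *Under Assumptions 1 and 2, BEAD uses $2N$ descriptions and, with probability at least $1-\delta$,*

$$V(\pi^\star)-V(\bar\sigma)\le\Gamma(\bar\sigma)^2\le\frac{4\,A^k(H/k)^2\,\ln(|\Pi|/\delta)}{N}.$$

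*The same bound holds in expectation with $\ln|\Pi|$ in place of $\ln(|\Pi|/\delta)$.*

BEAD does not know $T$ or $\rho$. The bound involves no singular value, rank or coverage coefficient, and it does not depend on the number of states or requests. We do not claim to recover $\pi^\star$ itself, because different optimal policies can induce the same teacher.

The proof (Appendix A) works with square roots of probabilities. At each level, the joint laws that agree with the teacher then lie in a linear subspace, and $\Gamma$ is the distance to the last of these subspaces. Executing a segment is an isometry, so errors made earlier are never amplified. Lagrange's identity shows that the new error made in a segment is controlled by the error in predicting the order of the two descriptions.

## 4 Further Results

### 4.1 A Nearly Matching Lower Bound

**Theorem 2 (Lower Bound).** *Let $A\ge2$, $k,m\ge1$, $\varepsilon\in(0,1/32]$ and $M\ge(Bm)^2$. There exist a deterministic environment, a distribution $\rho$, and a class with $|\Pi|\le M$ such that the following holds. For every learner that obtains at most*

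$$2^{-22}\,\frac{Bm^2\ln M}{\varepsilon\,\ln(Bm)}$$

*descriptions, there are rewards and a policy $\pi^\star$ satisfying Assumptions 1 and 2 for which the learner's expected suboptimality exceeds $\varepsilon$. This remains true if the learner knows $T$ and $\rho$ and may submit any prefix it likes.*

The quadratic dependence on the horizon is thus a real cost of descriptions, which demonstrations do not incur. In our construction, the teacher's belief in a rare request fades steadily unless the agent follows a hidden path. The square root of this belief falls by about a $1/m$ fraction of its initial value per segment. Information is quadratic in this change, so a query reveals only $O(\varepsilon/(Bm^2))$ nats about the path on average.

### 4.2 Compositional Requests in the Original Protocol

We now let the teacher describe only finished executions, once per episode. The agent may finish by stopping at a segment boundary. (Both tasks of Nguyen et al. (2021) have a stop action.) We call a problem *clause-by-clause* if it has two properties.

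1. Given $s_1$, a sequence of clauses $(c_1,\dots,c_m)$ is drawn from an arbitrary distribution $\rho(\cdot\mid s_1)$. An independent length $J$ is drawn from a distribution with full support on $\{1,\dots,m\}$. The request is $(c_1,\dots,c_J)$.
2. Every policy in $\Pi$ performs one segment per clause and then stops. Its behavior in segment $j$ depends on the request only through $c_1,\dots,c_j$.

The meaning of a clause may depend on all earlier clauses, states and actions.

**Theorem 3 (Clause-by-Clause Languages).** *Consider a clause-by-clause problem that satisfies Assumption 1 and in which the agent knows $\rho$. Suppose the teacher is consistent on finished executions, answering $\emptyset$ to those that $\pi^\star$ never produces. There is an algorithm that receives one description in each of $N$ episodes and, with probability at least $1-\delta$, has suboptimality at most*

$$\frac{8\,A^km^2\ln(|\Pi|/\delta)}{N}.$$

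*The lower bound of Theorem 2 also holds for clause-by-clause problems.*

Compositionality therefore lowers the worst-case factor from $A^{km}$ to $A^km^2$. Knowing $\rho$ means knowing which requests people make, and involves no knowledge of what those requests mean.

### 4.3 Optimization Oracles and Imperfect Teachers

BEAD keeps a weight for every policy. At the price of another factor $m$, it can be replaced by $m$ supervised learning problems.

**Proposition 4 (Oracle Version).** *Under Assumptions 1 and 2, there is an algorithm that uses $mn$ episodes, with two descriptions each, and makes $m$ calls to an oracle maximizing $\sum\ln q_\pi$ over $\Pi$. With probability at least $1-\delta$, its suboptimality is at most $4Bm^2\ln(m|\Pi|/\delta)/n$.*

Exact consistency can be relaxed.

**Proposition 5 (Approximately Consistent Teacher).** *Suppose Assumption 1 holds and, given the past, the answer at each prefix $x$ is within total variation distance $\eta$ of $b_x$. Run BEAD with $q_\pi+N^{-2}$ in place of $q_\pi$. Its expected suboptimality is at most*

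$$4Bm^2\Big(\frac{\ln|\Pi|+2}{N}+4\eta\ln(2N)\Big).$$

For deterministic policies, the teacher can be far from consistent and one factor of $m$ disappears.

**Proposition 6 (Truthful Teacher).** *Suppose Assumption 1 holds and all policies in $\Pi$ are deterministic. At each prefix $x$, suppose the teacher returns either $\emptyset$ or a request $d$ with $\pi^\star(x\mid d)=1$, and returns each $d\in\mathcal D$ with probability at least $b_x(d)/C$. There is an algorithm that does not know $\rho$, uses one description in each of $N$ episodes, and has expected suboptimality at most $CBm\log_2|\Pi|/N$.*

## 5 Related Work

**Learning from Language Feedback.** The closest work after Nguyen et al. (2021) is that of Misra et al. (2024). They treat an execution as a single response and score it by the probability that the teacher repeats the request. They prove a regret lower bound that grows with the number of responses, and an upper bound for low-rank teachers. The exponential cost at $k=H$ in Theorem 2 is the analogue of their lower bound for our objective.

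Xu et al. (2026) bound regret through a transfer eluder dimension. One of their examples shows that being told the position of the first mistake makes a single hidden sequence easy to learn. Our teacher does not see the request and need never signal a mistake, and our bound holds for every finite class.

**Imitation Learning.** Foster et al. (2024) show that log-loss behavior cloning has no explicit dependence on the horizon. Training on the learner's own prefixes follows Ross et al. (2011), and Proposition 4 uses the forward training scheme of Ross and Bagnell (2010). Sun et al. (2019) combine forward training with one random action in order to imitate from observations. These methods all see expert behavior, which our agent never does.

**Hindsight and Goal Inference.** Relabeling prefixes of an execution is common when a known function reports the goal achieved in a state (Andrychowicz et al., 2017; Ghosh et al., 2021). Bayes identities like Eq 1 underlie hindsight credit assignment (Harutyunyan et al., 2019). Our teacher is the Bayesian observer of inverse planning (Baker et al., 2009).

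**Connection to Statistical Techniques.** Conditioning on an unordered pair to remove a nuisance distribution is a classical device (Liang and Qin, 2000), related to ranking-based noise-contrastive estimation (Ma and Collins, 2018). Tempered likelihood weights are a standard route to Hellinger bounds (Zhang, 2006). Adding up errors across isometries is the hybrid argument of Bennett et al. (1997). Proposition 6 uses the halving algorithm (Littlestone, 1988).

## 6 Conclusion

For a consistent teacher and a realizable finite class, the worst-case cost of learning from descriptions is exponential only in how long the agent must act before it can be described again. It is quadratic in the number of such intervals. This gives a setting in which descriptions provably fall between demonstrations and rewards in the worst case.

The main restriction is that the teacher must be able to interpret partial behavior. This is plausible for navigation, but not for a teacher who sees only the output of a finished program. We leave open the logarithmic gap between our bounds, the optimal rate for deterministic policies, and whether Theorem 3 holds without knowledge of $\rho$.

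# Appendix

The appendix contains:

- the proof of Theorem 1 (Appendix A);
- the proof of Theorem 2 (Appendix B);
- the proof of Theorem 3 (Appendix C);
- the proofs of Propositions 4–6 (Appendix D).

## A Theoretical Analysis of BEAD

Fix a policy $\sigma$. The joint law of its level-$j$ prefix and the request is

$$Q_j(x,d)=\rho(s_1,d)\,T(x)\,\sigma(x\mid d).$$

We write $Q_j(x)$ for the marginal. The function $\psi_j=\sqrt{Q_j}$ is a unit vector in the $\ell^2$ space indexed by level-$j$ prefixes and requests.

Let $W_j$ be the closed subspace of vectors of the form $c(x)\sqrt{b_x(d)}$. For each $x$, the vector $\sqrt{b_x}$ on $\mathcal D$ has norm one or zero. The orthogonal projection of $\psi_j$ onto $W_j$ therefore has coefficients

$$c_j(x)=\sum_d\sqrt{Q_j(x,d)\,b_x(d)},\qquad c_j(x)^2\le Q_j(x),\tag{4}$$

where the inequality is Cauchy–Schwarz.

Let $\Gamma_j=\operatorname{dist}(\psi_j,W_j)$, so that $\Gamma_j^2=1-\sum_xc_j(x)^2$. Then $\Gamma_m=\Gamma(\sigma)$ by Eq 3. Also $\Gamma_0=0$, because $b_{s_1}=\rho(\cdot\mid s_1)$.

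We use the following fact twice. For nonnegative coefficients $\alpha_d$, the function

$$g\mapsto\Big(\sum_d\alpha_d\sqrt{g(d)}\Big)^2=\sum_{d,d'}\alpha_d\alpha_{d'}\sqrt{g(d)g(d')}\tag{5}$$

is concave on nonnegative $g$, because the geometric mean is concave.

### A.1 From Local Errors to Value

We first show that the grounding gap controls the value.

**Lemma 7 (Gap and Value).** *For every policy $\sigma$,*

$$V(\pi^\star)-V(\sigma)\le Q_m\{(e,d):\pi^\star(e\mid d)=0\}\le\Gamma(\sigma)^2.$$

*Proof.* Define optimal action values by backward induction from the terminal payoff $\mathbb E[R(e)\mid s_1,d]$. Call an action greedy if it maximizes the optimal action value. The suboptimality of a policy is the expected sum of the nonnegative action-value gaps along its execution. Hence a policy is optimal exactly when its actions are almost surely greedy.

Run $\sigma$, and consider the first time it selects an action to which $\pi^\star$ gives probability zero. Before this time, the request and history have positive probability under $\pi^\star$, so all actions taken are greedy. Let $\sigma'$ follow $\sigma$, but replace that action and all later ones by greedy actions. Then $\sigma'$ is optimal. Its execution agrees with that of $\sigma$ unless $\pi^\star(e\mid d)=0$. Returns lie in $[0,1]$, which gives the first inequality.

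Every vector in $W_m$ vanishes on $\{(e,d):\pi^\star(e\mid d)=0\}$. So $\Gamma_m^2$ is at least the squared norm of $\psi_m$ on this set, which gives the second inequality. ∎

For a prefix $x$ of level below $m$, define the *local error* of a policy $\pi$ by

$$\mathcal E_x(\pi)=\sum_yT(y\mid x)\,\mathcal E_{x,y}(\pi),$$

$$\mathcal E_{x,y}(\pi)=\sum_db_x(d)\pi(y\mid x,d)-\Big(\sum_d\sqrt{b_x(d)\,\pi(y\mid x,d)\,b_{xy}(d)}\Big)^2.$$

The local error is a squared distance in the $\ell^2$ space indexed by $(y,d)$. It is measured from the vector $\sqrt{b_x(d)T(y\mid x)\pi(y\mid x,d)}$ to the subspace of vectors of the form $c(y)\sqrt{b_{xy}(d)}$. By Eq 5,

$$\mathcal E_x(\sigma_p)\le\sum_\pi p(\pi)\,\mathcal E_x(\pi).\tag{6}$$

**Lemma 8 (Error Propagation).** *For every policy $\sigma$,*

$$\Gamma(\sigma)^2\le m\sum_{j=0}^{m-1}\mathbb E_{x\sim Q_j}\big[\mathcal E_x(\sigma)\big].$$

*Proof.* Define a linear map from level $j$ to level $j+1$ by

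$$(U\phi)(xy,d)=\phi(x,d)\sqrt{T(y\mid x)\,\sigma(y\mid x,d)}.$$

It is an isometry, and $U\psi_j=\psi_{j+1}$. Let $\phi_j$ be the projection of $\psi_j$ onto $W_j$. Then

$$\Gamma_{j+1}\le\|U\psi_j-U\phi_j\|+\operatorname{dist}(U\phi_j,W_{j+1})=\Gamma_j+\Big(\sum_xc_j(x)^2\,\mathcal E_x(\sigma)\Big)^{1/2}.$$

By Eq 4, the last sum is at most $\mathbb E_{x\sim Q_j}[\mathcal E_x(\sigma)]$. Summing over $j$, using $\Gamma_0=0$ and applying Cauchy–Schwarz completes the proof. ∎

### A.2 What a Pair of Descriptions Reveals

The next lemma shows that a policy with a large local error loses weight relative to $\pi^\star$.

**Lemma 9 (Contrast Lemma).** *Fix a policy $\pi$ and a prefix $x$ of level below $m$. Generate $y$ by uniformly random actions, and then draw $d\sim b_x$ and $d'\sim b_{xy}$ independently. Then $q_{\pi^\star}>0$ almost surely, and*

$$\mathbb E\sqrt{q_\pi/q_{\pi^\star}}\le1-\frac{\mathcal E_x(\pi)}{4B},\qquad\mathbb E\sqrt{1/q_{\pi^\star}}\le\sqrt2.$$

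*Proof.* If $b_x(\emptyset)=1$, all scores equal one and $\mathcal E_x(\pi)=0$, so both claims hold.

Otherwise, fix $y$. Write $b=b_x$, $f=\pi^\star(y\mid x,\cdot)$, $g=\pi(y\mid x,\cdot)$ and $\mu=\mathbb E_bf$. Since $y$ has probability $T(y\mid x)/B$, the first claim follows once we show

$$1-\mathbb E\big[\sqrt{q_\pi/q_{\pi^\star}}\;\big|\;y\big]\ge\tfrac14\,\mathcal E_{x,y}(\pi).\tag{7}$$

*Case $\mu=0$.* Almost surely $d'=\emptyset$ and $f(d)=0$, so $q_{\pi^\star}=1$. Also $\mathcal E_{x,y}(\pi)=\mathbb E_bg$. Eq 7 follows from $\sqrt{1-g}\le1-g/2$.

*Case $\mu>0$.* Let unprimed and primed letters denote values at $d$ and $d'$. Write $q=q_\pi$ and $q^\star=q_{\pi^\star}$. Define a symmetric probability distribution on pairs by

$$\nu(d,d')=\frac{b\,b'\,(f+f')}{2\mu}.$$

By Eq 1, the pair $(d,d')$ has law $bb'f'/\mu=2\nu q^\star$. In particular, $q^\star>0$ almost surely. Exchanging $d$ and $d'$ replaces $q$ by $1-q$ and $q^\star$ by $1-q^\star$. Therefore

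$$\mathbb E\big[\sqrt{q/q^\star}\;\big|\;y\big]=2\,\mathbb E_\nu\sqrt{qq^\star}=\mathbb E_\nu[\beta],\qquad\beta=\sqrt{qq^\star}+\sqrt{(1-q)(1-q^\star)}.$$

We have $1-\beta^2=\big(\sqrt{q^\star(1-q)}-\sqrt{q(1-q^\star)}\big)^2$, and so

$$(f+f')(g+g')(1-\beta^2)=\big(\sqrt{f'g}-\sqrt{fg'}\big)^2.$$

This identity also holds when $f+f'=0$ or $g+g'=0$, since both sides then vanish. Using $1-\beta\ge(1-\beta^2)/2$ and $g+g'\le2$, we obtain

$$\mathbb E_\nu[1-\beta]\ge\frac1{8\mu}\sum_{d,d'}bb'\big(\sqrt{f'g}-\sqrt{fg'}\big)^2=\frac14\Big(\mathbb E_bg-\frac{(\mathbb E_b\sqrt{fg})^2}{\mu}\Big).$$

The equality comes from expanding the square. Since $b_{xy}=bf/\mu$, the right-hand side equals $\mathcal E_{x,y}(\pi)/4$. This proves Eq 7.

For the second claim, the conditional expectation of $\sqrt{1/q^\star}$ is one when $\mu=0$. Otherwise, the same symmetrization shows that it equals $\mathbb E_\nu[\sqrt{q^\star}+\sqrt{1-q^\star}]\le\sqrt2$. ∎

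### A.3 Proof of Theorem 1

Let $Z_n=1/p_n(\pi^\star)$. Then $Z_1=|\Pi|$, $Z_n\ge1$, and

$$\frac{Z_{n+1}}{Z_n}=\sum_\pi p_n(\pi)\sqrt{q_\pi/q_{\pi^\star}}.$$

Write $\mathbb E_n$ for expectation given the first $n-1$ episodes, and let $Q_j$ refer to the policy $\sigma_{p_n}$. Applying Lemma 9, then Eq 6 and Lemma 8, gives

$$\mathbb E_n\Big[\frac{Z_{n+1}}{Z_n}\Big]\le1-\frac1{4Bm}\sum_{j=0}^{m-1}\mathbb E_{x\sim Q_j}\sum_\pi p_n(\pi)\mathcal E_x(\pi)\le1-G_n,\tag{8}$$

where $G_n=\Gamma(\sigma_{p_n})^2/(4Bm^2)$.

Since $1-G_n\le e^{-G_n}$, the process $Z_{n+1}\exp(G_1+\dots+G_n)$ is a supermartingale. As $Z_{N+1}\ge1$, we get

$$\mathbb E\exp\Big(\sum_{n=1}^NG_n\Big)\le|\Pi|.$$

By Markov's inequality, $\sum_nG_n\le\ln(|\Pi|/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb E\sum_nG_n\le\ln|\Pi|$.

By Eq 5, $\Gamma^2$ is a convex function of the joint law $Q$. Hence

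$$\Gamma(\bar\sigma)^2\le\frac1N\sum_n\Gamma(\sigma_{p_n})^2=\frac{4Bm^2}{N}\sum_nG_n.$$

Lemma 7 completes the proof. ∎

## B Proof of the Lower Bound

### B.1 The Construction

**Environment.** Let $I=\lfloor\ln M/(2\ln(Bm))\rfloor$. Since $M\ge(Bm)^2$, we have $I\ge1$ and $I\ge\ln M/(4\ln(Bm))$.

There are $I$ equally likely start states. The state records the start state and all actions so far. We may therefore identify segments with letters in $[B]=\{1,\dots,B\}$.

There are two requests, named $0$ and $1$. In every start state, their prior odds are $\rho(1\mid s_1)/\rho(0\mid s_1)=\theta$, where $\theta=32\varepsilon\le1$.

**Keys.** Let $\ell$ be the smallest integer with $B^\ell\ge Bm^2$, so that $B^\ell\le(Bm)^2$. Each start state has its own key $w\in[B]^\ell$. Repeating the key periodically gives a sequence of letters $z_1,\dots,z_m$.

Request $0$ always has return one. Request $1$ has return one if the last letter of the execution is $z_m$, and zero otherwise.

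**Policies.** Fix a start state and its key. Put $\tau_j=\theta(1-j/m)^2$ and $\alpha=1/(2m)$. We assign a number $o(x)$ to each prefix, starting with $o=\tau_0$ at level zero. For $x$ of level $j-1$, set

$$o(xy)=\begin{cases}\tau_j&\text{if } y\ne z_j,\\[1mm] \dfrac{o(x)-\alpha\tau_j}{1-\alpha}&\text{if } y=z_j.\end{cases}$$

By induction, $o\ge\tau_j$ at level $j$. In particular, $o>0$ below level $m$. Define

$$\pi(y\mid x,0)=\begin{cases}\alpha/(B-1)&\text{if } y\ne z_j,\\ 1-\alpha&\text{if } y=z_j,\end{cases}\qquad\pi(y\mid x,1)=\pi(y\mid x,0)\,\frac{o(xy)}{o(x)}.$$

Both expressions sum to one over $y$. Any distribution over segments can be generated one action at a time, so they define a policy.

Because $\tau_m=0$, this policy always ends with $z_m$ on request $1$, and so it is optimal. Request $0$ gives every prefix positive probability, so the teacher never answers $\emptyset$. The likelihood ratios telescope, which shows that the teacher's odds of answering $1$ at $x$ are exactly $o(x)$.

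Let $\Pi$ contain one such policy for each assignment of keys to start states. Then $|\Pi|\le(Bm)^{2I}\le M$.

### B.2 A Query Reveals Little

Write $\mathrm{Odds}(t)$ for the distribution on $\{0,1\}$ with odds $t$. The *null teacher* answers according to $\mathrm{Odds}(\tau_j)$ at every prefix of level $j$.

**Lemma 10 (Information per Query).** *For a fixed prefix $x$ of level $j$ and a uniformly random key,*

$$\mathbb E_w\,\mathrm{KL}\big(\mathrm{Odds}(\tau_j)\,\big\|\,\mathrm{Odds}(o(x))\big)\le\kappa,\qquad\kappa=\frac{112\,\theta}{Bm^2}.$$

*Proof.* Let $r\le j$ be the largest number such that the last $r$ letters of $x$ are $z_{j-r+1},\dots,z_j$.

Consider the excess $o-\tau_i$ at level $i$ along $x$. It is zero at level $j-r$. Each later step, from level $i-1$ to level $i$, adds $\tau_{i-1}-\tau_i$ to the excess and then divides it by $1-\alpha$. Since $(1-\alpha)^m\ge1/2$,

$$0\le o(x)-\tau_j\le2(\tau_{j-r}-\tau_j).$$

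Put $\xi=r\sqrt\theta/m$, so that $\sqrt{\tau_{j-r}}=\sqrt{\tau_j}+\xi$. Then

$$o(x)\le2(\sqrt{\tau_j}+\xi)^2-\tau_j\le(\sqrt{\tau_j}+2\xi)^2.$$

If $o(x)=0$, the two distributions coincide. Otherwise we bound KL by the $\chi^2$ divergence and use $o(x)\ge\tau_j$:

$$\mathrm{KL}\le\frac{(o(x)-\tau_j)^2}{(1+\tau_j)^2\,o(x)}\le4\big(\sqrt{o(x)}-\sqrt{\tau_j}\big)^2\le\frac{16\,\theta r^2}{m^2}.$$

Any block of at most $\ell$ consecutive letters of $z$ is uniformly distributed. Thus $\Pr(r\ge t)\le B^{-\min(t,\ell)}$, and

$$\mathbb E_w[r^2]=\sum_{t=1}^m(2t-1)\Pr(r\ge t)\le\sum_{t\ge1}(2t-1)B^{-t}+m^2B^{-\ell}\le\frac6B+\frac1B.$$

Combining the last two displays proves the lemma. ∎

### B.3 Proof of Theorem 2

Draw all keys independently and uniformly. Neither $T$ nor $\rho$ depends on the keys, so the learner obtains information about them only through descriptions. Suppose it makes at most $N$ queries, of which $N_i$ concern start state $i$. Let $L=1/(32\kappa)$.

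Fix $i$ and the keys of all other start states. Modify the learner so that it aborts just before $N_i$ would exceed $L$. Let $P_w$ be the law of its transcript and output when state $i$ has key $w$. Let $P_0$ be the law when the queries about state $i$ are answered by the null teacher. This law does not depend on $w$.

The chain rule writes $\mathrm{KL}(P_0\|P_w)$ as the expectation under $P_0$ of a sum of at most $L$ divergences of the kind in Lemma 10. We may average over $w$ inside this expectation, which gives

$$\mathbb E_w\,\mathrm{KL}(P_0\|P_w)\le L\kappa=\frac1{32}.$$

By Pinsker's and Jensen's inequalities, $\mathbb E_w\mathrm{TV}(P_0,P_w)\le1/8$.

Let $X_w\in[0,1]$ be the probability that the output policy ends with $z_m$ on request $1$ in state $i$. Set $X_w=0$ if the learner aborts. Since $z_m$ is uniform, $\mathbb E_w\mathbb E_{P_0}X_w\le1/B\le1/2$. Hence $\mathbb E_w\mathbb E_{P_w}X_w\le5/8$.

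Now average over the other keys. The unmodified learner succeeds on request $1$ in state $i$ with probability at most $5/8+\Pr(N_i>L)$. Moreover, $\sum_i\Pr(N_i>L)\le N/L$.

If $N\le IL/8$, the success probability on request $1$ is therefore at most $3/4$ on average over start states. The expected suboptimality is then at least

$$\frac14\cdot\frac{\theta}{1+\theta}\ge\frac\theta8=4\varepsilon,\tag{9}$$

and some fixed assignment of keys attains this bound. Finally,

$$\frac{IL}8=\frac{IBm^2}{256\cdot112\cdot32\,\varepsilon}\ge2^{-22}\,\frac{Bm^2\ln M}{\varepsilon\ln(Bm)}.$$

So the condition $N\le IL/8$ holds for every learner covered by the theorem. ∎

## C Proof for Clause-by-Clause Languages

### C.1 One Description per Episode

We first return to the setting of §2 and assume that $\rho$ is known. Let $b^\pi_x$ be the distribution on $\mathcal D\cup\{\emptyset\}$ defined as in Assumption 2, with $\pi$ in place of $\pi^\star$. The agent can compute it without knowing $T$. Define

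$$h_x(\pi)=\sum_{d\in\mathcal D\cup\{\emptyset\}}\Big(\sqrt{b^\pi_x(d)}-\sqrt{b_x(d)}\Big)^2.$$

**Lemma 11 (Local Error and Prediction Error).** *For every policy $\pi$ and every prefix $x$ of level below $m$,*

$$\mathcal E_x(\pi)\le2h_x(\pi)+2\sum_yT(y\mid x)\,h_{xy}(\pi).$$

*Proof.* Eq 1, applied to $\pi$, gives $b^\pi_x(d)\pi(y\mid x,d)=\mu^\pi(y\mid x)b^\pi_{xy}(d)$ with $\mu^\pi\le1$. Consider three vectors indexed by $(y,d)$:

$$v=\sqrt{T\,\pi\,b_x},\qquad v'=\sqrt{T\,\pi\,b^\pi_x}=\sqrt{T\,\mu^\pi\,b^\pi_{xy}},\qquad v''=\sqrt{T\,\mu^\pi\,b_{xy}}.$$

The vector $v''$ has the form $c(y)\sqrt{b_{xy}(d)}$. Therefore

$$\mathcal E_x(\pi)\le\|v-v''\|^2\le2\|v-v'\|^2+2\|v'-v''\|^2.$$

Summing over $y$ first gives $\|v-v'\|^2\le h_x(\pi)$. Summing over $d$ first gives $\|v'-v''\|^2\le\sum_yT(y\mid x)h_{xy}(\pi)$. ∎

Modify BEAD as follows. After producing $x$, toss a fair coin. On heads, let $u=x$. On tails, take $k$ uniformly random actions and let $u=xy$. Obtain one description $d$ of $u$, and use the score $q_\pi=b^\pi_u(d)$.

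Given $u$, we have $\mathbb E\sqrt{q_\pi/q_{\pi^\star}}=1-h_u(\pi)/2$. Given $x$, Lemma 11 then yields

$$\mathbb E\sqrt{q_\pi/q_{\pi^\star}}=1-\frac{h_x(\pi)}4-\frac1{4B}\sum_yT(y\mid x)h_{xy}(\pi)\le1-\frac{\mathcal E_x(\pi)}{8B}.$$

The argument of Appendix A.3 now applies with $8$ in place of $4$. With probability at least $1-\delta$,

$$\Gamma(\bar\sigma)^2\le\frac{8Bm^2\ln(|\Pi|/\delta)}N.\tag{10}$$

### C.2 Proof of Theorem 3

**Upper bound.** Consider the auxiliary problem in which every request has all $m$ clauses and is drawn from $\rho$. We simulate the algorithm of Appendix C.1 on this problem. In each episode, the agent draws its own full-length request from $\rho(\cdot\mid s_1)$.

When the algorithm asks about a prefix $u$ of level $j\ge1$, the agent stops there. Under $\pi^\star$, only requests with exactly $j$ clauses produce an execution of this length. The length is independent of the clauses and has full support. So the teacher returns $(c_1,\dots,c_j)$ with probability proportional to

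$$\rho(c_1,\dots,c_j\mid s_1)\,\pi^\star(u\mid c_1,\dots,c_j).$$

It returns $\emptyset$ exactly when all these weights vanish.

Unless the answer is $\emptyset$, the agent draws the remaining clauses from $\rho(\cdot\mid s_1,c_1,\dots,c_j)$. Since $\pi^\star(u\mid\cdot)$ does not depend on those clauses, the result has exactly the law $b_u$ of the auxiliary problem.

At level zero, all policies receive the same score. In that case the agent performs any execution and ignores the answer. The simulation is exact, so Eq 10 holds for the auxiliary problem.

On a real request with $J$ clauses, run $\bar\sigma$ for $J$ segments and stop. This is well defined because those segments use only the first $J$ clauses. Such a run has the law of the first $J$ segments of an auxiliary run, and its stopping decisions agree with those of $\pi^\star$.

By the second inequality of Lemma 7, the run contains an action of zero probability under $\pi^\star$ with probability at most $\Gamma(\bar\sigma)^2$. The first inequality of Lemma 7, applied to the real problem with stopping treated as an action, gives the upper bound.

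**Lower bound.** Use the construction of Appendix B. Let $c_1$ be the request bit, and let every later clause be the fixed phrase "go on". Choose a length distribution with full support and $\Pr(J=m)\ge1/2$. Give return one to every execution of a request with fewer than $m$ clauses.

This is a clause-by-clause problem. Each description in it can be simulated by one prefix query of Appendix B. By Eq 9, the expected suboptimality is at least $2\varepsilon$. ∎

## D Proofs of the Extensions

**Proof of Proposition 4.** Proceed in stages $j=0,\dots,m-1$. In stage $j$, collect $n$ tuples $(x,y,d,d')$ as in BEAD, using $\hat\pi_0,\dots,\hat\pi_{j-1}$ for the first $j$ segments. Let $\hat\pi_j$ maximize $\sum\ln q_\pi$ on these tuples. The output policy uses $\hat\pi_j$ in segment $j+1$.

Condition on the earlier stages. The tuples are then independent, and $x$ has the law $Q_j$ of the output policy. For a fixed $\pi$, Markov's inequality and Lemma 9 give

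$$\Pr\Big(\prod\sqrt{q_\pi/q_{\pi^\star}}\ge1\Big)\le\exp\Big(-\frac{n\,\mathbb E_{x\sim Q_j}\mathcal E_x(\pi)}{4B}\Big).$$

The product is at least one for $\pi=\hat\pi_j$. A union bound over policies and stages shows that, with probability at least $1-\delta$,

$$\mathbb E_{x\sim Q_j}\mathcal E_x(\hat\pi_j)\le\frac{4B\ln(m|\Pi|/\delta)}{n}\qquad\text{for all } j.$$

Lemmas 8 and 7 complete the proof. ∎

**Proof of Proposition 5.** Keep $Z_n$ and $G_n$ as in Appendix A.3, with $\Gamma$ defined by the consistent teacher. With the smoothed scores, $|\ln(Z_{n+1}/Z_n)|\le\ln(2N)$ for all possible answers. Whenever $q_{\pi^\star}>0$,

$$\sqrt{\frac{q_\pi+N^{-2}}{q_{\pi^\star}+N^{-2}}}\le\sqrt{\frac{q_\pi}{q_{\pi^\star}}}+\frac1{N\sqrt{q_{\pi^\star}}}.$$

Suppose first that the two answers in episode $n$ come from the consistent teacher. Then Lemma 9, the derivation of Eq 8, and $\ln t\le t-1$ give

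$$\mathbb E_n\ln(Z_{n+1}/Z_n)\le-G_n+\frac{\sqrt2}{N}.$$

The actual pair of answers is within total variation distance $2\eta$ of the consistent pair. This raises the expectation by at most $4\eta\ln(2N)$. Summing over $n$ and using $Z_{N+1}\ge1$, we obtain

$$\mathbb E\sum_nG_n\le\ln|\Pi|+\sqrt2+4\eta N\ln(2N).$$

We conclude as in Appendix A.3. ∎

**Proof of Proposition 6.** Keep the set of policies $\pi\in\Pi$ that satisfy $\pi(u\mid d)=1$ for every prefix $u$ and nonempty description $d$ of it received so far. This set always contains $\pi^\star$. Let $\sigma$ take, at each step, the action chosen by the most surviving policies, with ties broken in a fixed way.

In each episode, draw $j$ uniformly and run $\sigma$ for $j$ segments to obtain $x$. Take $k$ uniformly random actions to obtain $y$, and ask about $xy$. The output is the uniform mixture of the $N$ policies $\sigma$ used.

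Call a nonempty answer $d$ a *counterexample* if $\sigma(xy\mid d)=0$. Some action in $xy$ was then chosen by at most half of the surviving policies, so at least half are removed. There are thus at most $\log_2|\Pi|$ counterexamples in total.

We now bound from below the probability of a counterexample in one episode. Let $P^\star_j$ be the law of the level-$j$ prefix under $\pi^\star$. Put $\gamma(x)=\sum_db_x(d)\sigma(x\mid d)$. Then

$$Q_j(x)\ge\sum_d\rho(s_1,d)T(x)\pi^\star(x\mid d)\sigma(x\mid d)=P^\star_j(x)\gamma(x).$$

We also have $P^\star_j(x)T(y\mid x)\ge P^\star_{j+1}(xy)$. When $P^\star_{j+1}(xy)>0$, the teacher gives a counterexample at $xy$ with probability at least $(1-\gamma(xy))/C$.

Let $x_0,\dots,x_m$ be the prefixes of an execution of $\pi^\star$. By the three bounds above, the probability of a counterexample is at least

$$\frac1{CBm}\,\mathbb E\sum_{j=0}^{m-1}\gamma(x_j)\big(1-\gamma(x_{j+1})\big)\ge\frac1{CBm}\,\mathbb E\sum_{j=0}^{m-1}\big(\gamma(x_j)-\gamma(x_{j+1})\big)=\frac{1-\mathbb E\gamma(x_m)}{CBm}.$$

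Since $\pi^\star$ is deterministic, $\mathbb E\gamma(x_m)=Q_m\{(e,d):\pi^\star(e\mid d)=1\}$. By Lemma 7, the numerator is therefore at least $V(\pi^\star)-V(\sigma)$. Summing over episodes shows that the total expected suboptimality is at most $CBm\log_2|\Pi|$. Dividing by $N$ gives the claim. ∎
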